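\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\newcommand{\Mmin}{M_{\min}}
\newcommand{\Mmax}{M_{\max}}

\begin{document}

\title{ON STOPPING A SHORT PIVOTING SEQUENCE EARLY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Forsgren and Wang showed that the linear programs of a matrix game can
  be solved by a short sequence of pivots, whose $k$th step solves the
  problem restricted to a $k\times k$ submatrix. We ask how accurate the
  intermediate steps can be for the full problem, when the entries of the
  matrix lie in $[0,1]$.

  We show that there is always a short sequence whose objective value at
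  step $k$ is within $1/(2k)$ of the optimal value, for all $k$
  simultaneously. This bound is best possible for every $k$.

  For the solutions, no bound tending to zero exists. For each $n\ge40$ we
  construct an $n\times n$ matrix, with entries of $O(\log n)$ bits, such
  that every optimal pair of every submatrix with at most $n-2$ rows or at
  most $n-2$ columns has duality gap at least $1/10$ in the full problem.
  This remains true under polynomially small errors, and it applies to the
  double oracle method regardless of how rows and columns are selected.
\end{abstract}

\section{Introduction}

A large linear program is often approached through restricted problems, in
which only some rows and columns are kept. We consider the min-max problem
for an $m\times n$ matrix $M$, written as the primal-dual pair
\[
(P)\quad
\begin{array}{ll}
 \underset{u,\,\alpha}{\text{minimize}} & \alpha\\
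 \text{subject to} & Mu\le e\alpha,\\
 & e^Tu=1,\quad u\ge0,
\end{array}
\qquad
(D)\quad
\begin{array}{ll}
 \underset{v,\,\beta}{\text{maximize}} & \beta\\
 \text{subject to} & M^Tv\ge e\beta,\\
 & e^Tv=1,\quad v\ge0,
\end{array}
\]
where $e$ is a vector of ones. Let $\gamma$ be the common optimal value, let
$\Mmin$ and $\Mmax$ be the smallest and largest entries of $M$, and let
$\omega=\Mmax-\Mmin$. For $u$ and $v$ in the unit simplices, the duality gap
is
\[
\gap(u,v)=\max_i\,(Mu)_i-\min_j\,(M^Tv)_j .
\]
It is nonnegative, and zero exactly when both vectors are optimal.

For nonempty sets $R$ of rows and $C$ of columns, the \emph{restricted
problem} on $(R,C)$ is obtained by replacing $M$ by $M_{RC}$. Its solutions
are extended by zeros, and $\gap$ refers to the full matrix unless stated
otherwise. We call $(R,C)$ a \emph{kernel of order $k$} if $|R|=|C|=k$, the
bordered matrix
\begin{equation}\label{eq:bordered}
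\begin{pmatrix} M_{RC}&e\\ e^T&0\end{pmatrix}
\end{equation}
is nonsingular, and the unique solution of
\begin{equation}\label{eq:kernel}
M_{RC}u_C=e\hat\gamma,\quad e^Tu_C=1,\qquad
M_{RC}^Tv_R=e\hat\gamma,\quad e^Tv_R=1
\end{equation}
has $u_C\ge0$ and $v_R\ge0$. These vectors then solve the restricted problem,
and $\hat\gamma$ is the \emph{value} of the kernel. The kernel is
\emph{optimal} if they also solve $(P)$ and $(D)$.

Forsgren and Wang~\cite[Section~3]{FW19}, whose matrix is our $-M$, prove that
every optimal kernel, of order $r$ say, is the last member of a nested
sequence of kernels $(R_k,C_k)$ of orders $k=1,\dots,r$. Each step is one
pivot, and they call such a sequence \emph{short}. They also prove that the
values $\gamma_k$ can be made monotone. We ask what can be gained by stopping
before step $r$. Can the sequence be chosen so that its early steps nearly
solve the full problem?

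For the objective value, the answer is yes. Theorem~\ref{thm:value} gives a
short sequence with
\[
|\gamma_k-\gamma|\le\frac{\omega}{2k},\qquad k=1,\dots,r.
\]
In particular, every matrix has a submatrix with at most $k$ rows and $k$
columns whose value is within $\omega/(2k)$ of its own. This cannot be
improved for any $k$.

For the solutions, the answer is no, even if the submatrices are not required
to be nested or square. Theorem~\ref{thm:gap} gives an $n\times n$ matrix whose
unique optimal pair uses $n-1$ rows and $n-1$ columns, and for which every
other pair that solves a restricted problem has gap at least $\omega/10$. The
constant $1/10$ cannot be replaced by one larger than $1/2$.

The natural comparison for both results is the sampling theorem of
Alth\"ofer~\cite{Alt94} and Lipton and Young~\cite{LY94}. For every $k\ge1$ it
gives $\tilde u$ and $\tilde v$ in the unit simplices, each with at most $k$
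nonzero components, such that
\begin{equation}\label{eq:LY}
M\tilde u\le e(\gamma+\omega\varepsilon_k),\quad
M^T\tilde v\ge e(\gamma-\omega\varepsilon_k),\quad
\text{where }\varepsilon_k=\sqrt{\frac{\ln\max\{m,n\}}{2k}}.
\end{equation}
The submatrix on their supports has value within $\omega\varepsilon_k$ of
$\gamma$. Our first result removes the dependence on the dimensions and
improves the rate from $k^{-1/2}$ to $k^{-1}$. Our second result shows that
requiring the sparse pair to solve a restricted problem raises the support
needed for a small constant gap from $O(\log n)$ to $n-1$.

The second result is also a lower bound for the double oracle
method~\cite{MGB03}, which solves a restricted problem and enlarges it by best
responses. Lower bounds for this method and its variants are given by Zhang
and Sandholm~\cite{ZS24}, Zhang et al.~\cite{ZYWWZ26} and Li and
Huang~\cite{LH26}. Those that hold at constant accuracy concern the path taken
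by best responses. The corresponding games in~\cite{ZS24} have a saddle point,
so that one well-chosen row and column would suffice. Closest to our question
is the work of Drabent, Kub\'\i\v{c}ek and Lis\'y~\cite[Theorem~11]{DKL25}. They
give games in which, when all rows are kept, every proper subset of the
columns admits \emph{some} restricted solution that is poor for the full
problem. Here, rows and columns may both be chosen freely, and \emph{every}
restricted solution is poor. We know of no earlier bound of this kind.

\section{Existence of a short sequence with accurate values}

An optimal kernel always exists; see Shapley and Snow~\cite{SS50}
or~\cite[Section~3]{FW19}. As in~\cite{FW19}, we start from one and delete a
row and a column at a time. The first lemma expresses the deletion step
of~\cite{FW19} through the inverse of the bordered matrix. It also records the
trace identity~\eqref{eq:trace}, on which our estimate rests. In the two lemmas
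of this section, vectors are indexed by $R$ or $C$, and $e_i$ is the unit
vector with index $i$.

\begin{lemma}\label{lem:delete}
  Let $(R,C)$ be a kernel of order $k+1\ge2$, with solution $u$, $v$ and value
  $\hat\gamma$. Let $N=M_{RC}$, and let $B$, indexed by $C\times R$, be the
  leading block of the inverse of~\eqref{eq:bordered}. Then
  \begin{equation}\label{eq:inverse}
  NB=I-ev^T,\qquad BN=I-ue^T,\qquad e^TB=0,\qquad Be=0,
  \end{equation}
  and, for every scalar $c$,
  \begin{equation}\label{eq:trace}
  \sum_{i\in R}\sum_{j\in C}(N_{ij}-c)B_{ji}=k.
  \end{equation}
  If $B_{ji}\ne0$, then the bordered matrix of
  $(R\setminus\{i\},C\setminus\{j\})$ is nonsingular, and the corresponding
  solution of~\eqref{eq:kernel}, extended by zeros, is
  \begin{equation}\label{eq:update}
  u'=u-\frac{u_j}{B_{ji}}Be_i,\qquad
  v'=v-\frac{v_i}{B_{ji}}B^Te_j,\qquad
  \gamma'=\hat\gamma+\frac{u_jv_i}{B_{ji}}.
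  \end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:kernel},
\[
\begin{pmatrix}N&e\\ e^T&0\end{pmatrix}^{-1}
=\begin{pmatrix}B&u\\ v^T&-\hat\gamma\end{pmatrix}.
\]
Multiplication in both orders gives~\eqref{eq:inverse}. The trace of $NB$ is
$k+1-e^Tv=k$ and the entries of $B$ sum to zero, which gives~\eqref{eq:trace}.

By Cramer's rule, the determinant of the reduced bordered matrix is
$\pm B_{ji}$ times that of~\eqref{eq:bordered}. The vectors in~\eqref{eq:update}
have $u'_j=v'_i=0$, and~\eqref{eq:inverse} gives $e^Tu'=e^Tv'=1$ and
\[
Nu'=e\gamma'-\frac{u_j}{B_{ji}}e_i,\qquad
N^Tv'=e\gamma'-\frac{v_i}{B_{ji}}e_j .
\]
Hence they solve the reduced system.
\end{proof}

It is shown in~\cite{FW19} that one deletion does not increase the value and
one does not decrease it. The next lemma shows that the two resulting values
can be kept close together.

\begin{lemma}\label{lem:two}
  Let $(R,C)$ be a kernel of order $k+1\ge2$ with value $\hat\gamma$. Then it
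  contains two kernels of order $k$, possibly equal, whose values $\gamma^-$
  and $\gamma^+$ satisfy
  \[
  0\le\hat\gamma-\gamma^-\le\frac{\Mmax-\hat\gamma}{k},\qquad
  0\le\gamma^+-\hat\gamma\le\frac{\hat\gamma-\Mmin}{k}.
  \]
  In particular, $\gamma^+-\gamma^-\le\omega/k$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:delete}. Suppose first that $v_i=0$ for
some $i\in R$. Then $NBe_i=e_i$, so that $Be_i\ne0$. Its components sum to
zero, so one of them is positive. Let $j$ minimize $u_j/B_{ji}$ over the
indices with $B_{ji}>0$. Then~\eqref{eq:update} gives $u'\ge0$, $v'=v$ and
$\gamma'=\hat\gamma$, and this kernel serves for both $\gamma^-$ and $\gamma^+$.
If $u_j=0$ for some $j\in C$, the same argument applies to $B^Te_j$.

Now suppose that $u>0$ and $v>0$. Define
\[
W_{ij}=\frac{B_{ji}}{u_jv_i},\qquad
W^+=\max_{i,j}W_{ij},\qquad W^-=\max_{i,j}\,(-W_{ij}).
\]
Since $v^TNu=\hat\gamma$, the identity~\eqref{eq:trace} with $c=\Mmin$ and
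$c=\Mmax$ yields
\begin{align*}
k&=\sum_{i,j}v_iu_j(N_{ij}-\Mmin)W_{ij}\le(\hat\gamma-\Mmin)W^+,\\
k&=\sum_{i,j}v_iu_j(\Mmax-N_{ij})(-W_{ij})\le(\Mmax-\hat\gamma)W^-.
\end{align*}
In particular, $W^+$ and $W^-$ are positive. In terms of $W$,
\eqref{eq:update} reads
\[
u'_l=u_l\Bigl(1-\frac{W_{il}}{W_{ij}}\Bigr),\qquad
v'_h=v_h\Bigl(1-\frac{W_{hj}}{W_{ij}}\Bigr),\qquad
\gamma'=\hat\gamma+\frac1{W_{ij}}.
\]
If $W_{ij}=W^+$ or $W_{ij}=-W^-$, the ratios $W_{il}/W_{ij}$ and
$W_{hj}/W_{ij}$ are at most one, so that $u'\ge0$ and $v'\ge0$. We obtain kernels
with values $\gamma^+=\hat\gamma+1/W^+$ and $\gamma^-=\hat\gamma-1/W^-$, and the
two inequalities above give the required bounds.
\end{proof}

The two values cannot lie on opposite sides of a closed interval of length
$\omega/k$. By choosing between them at each step, we prevent the errors from
accumulating.

\begin{theorem}\label{thm:value}
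  Let an optimal kernel of order $r$ be given. Let
  $J_1\supseteq J_2\supseteq\dots\supseteq J_r$ be closed intervals containing
  $\gamma$, where $J_k$ has length at least $\omega/k$. Then there is a short
  sequence, ending at the given kernel, with $\gamma_k\in J_k$ for
  $k=1,\dots,r$. In particular, any one of the requirements
  \[
  |\gamma_k-\gamma|\le\frac{\omega}{2k},\qquad
  0\le\gamma_k-\gamma\le\frac{\omega}{k},\qquad
  0\le\gamma-\gamma_k\le\frac{\omega}{k}
  \]
  can be met for all $k$ simultaneously.
\end{theorem}

\begin{proof}
We have $\gamma_r=\gamma\in J_r$. Suppose that $(R_{k+1},C_{k+1})$ has been
chosen with $\gamma_{k+1}\in J_{k+1}\subseteq J_k$, and apply
Lemma~\ref{lem:two} to it. Then $\gamma^-\le\gamma_{k+1}\le\gamma^+$. If neither
$\gamma^-$ nor $\gamma^+$ belonged to $J_k$, then $\gamma^+-\gamma^-$ would exceed
the length of $J_k$, contrary to the lemma. Hence one of the two kernels may
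be taken as $(R_k,C_k)$.
\end{proof}

These bounds are exact, even for a single $k$ and for arbitrary submatrices.

\begin{proposition}\label{prop:sharp}
  Let $M$ be the identity matrix of order $n>k\ge1$, so that $\omega=1$ and
  $\gamma=1/n$. Then no restricted problem with $\min\{|R|,|C|\}\le k$ has its
  value in the open interval $(0,1/k)$. For $n=2k$, every such value differs
  from $\gamma$ by at least $1/(2k)$.
\end{proposition}

\begin{proof}
If $C\not\subseteq R$, then $M_{RC}$ is nonnegative and has a zero column, so its
value is $0$. If $C\subseteq R$, its value is $1/|C|\ge1/k$.
\end{proof}

\section{A matrix with no accurate intermediate solution}

We now turn to the vectors $u$ and $v$. Let $n\ge40$, and set
\[
p=n-2,\qquad L=\lceil4\log_2p\rceil,\qquad\theta=2^{-L},
\]
so that $L<p$ and $p^4\le1/\theta<2p^4$. For $s=1,\dots,p$, let $\rho_s=2$ if
$s\le L$ and $\rho_s=1$ otherwise. Let $w_1=1$ and $w_{s+1}=\rho_sw_s$, so that
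$1\le w_s\le w_{p+1}=1/\theta$.

For $u$ and $v$ in the unit simplex of $\mathbb R^n$, write $x_s=u_s$ and
$y_s=v_s$ for $s=1,\dots,p$, and let
\[
X=\sum_{s=1}^px_s,\qquad Y=\sum_{s=1}^py_s,\qquad
\sigma=2u_{p+1},\qquad\pi=3v_{p+1}.
\]
We also introduce the two \emph{constants}
\[
x_0=\tfrac13,\qquad y_{p+1}=2p^2\theta .
\]
The $n\times n$ matrix $M$ is defined by
\begin{equation}\label{eq:M}
\begin{split}
v^TMu={}&\sum_{s=1}^py_s\,(x_{s-1}-\rho_sx_s+s\theta)+y_{p+1}x_p
        -\sum_{s=1}^ps\theta^2x_s\\
       &+v_{p+1}(3X-2)+u_{p+1}(1-2Y).
\end{split}
\end{equation}
The right-hand side is affine in each of $u$ and $v$, and $M_{ij}$ is its value
at $v=e_i$, $u=e_j$. If the terms involving $\theta$ are dropped, all entries
lie in $[-2,1]$. Consequently,
\begin{equation}\label{eq:omega}
\omega\le3+p\theta+2p^2\theta+p\theta^2\le3+3/p^2 .
\end{equation}
All entries are integer multiples of $\theta^2/3$, so they have $O(\log n)$
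bits.

The idea is that row 1, column 1, row 2, \dots, column $p$ form a chain, in
which row $s$ asks for $\rho_sx_s\ge x_{s-1}+s\theta$. A row whose successor is
missing cannot be satisfied, and it attracts weight from $v$. A column $s<p$
whose successor is missing has negative cost, and it attracts weight from $u$.
Row and column $p+1$ limit these weights, and row and column $n$ hold the
remainder. The terms that increase with $s$ make the weight gather at a single
break in the chain, where the missing row or column produces a large gap.

For $s=1,\dots,p$, define
\[
f_s=\sigma-s\theta-x_{s-1}+\rho_sx_s,\qquad
g_s=\pi-s\theta^2-\rho_sy_s+y_{s+1}.
\]
Evaluating~\eqref{eq:M} at unit vectors gives
\begin{equation}\label{eq:payoffs}
\begin{aligned}
(Mu)_n&=u_{p+1}+y_{p+1}x_p-\textstyle\sum_ss\theta^2x_s,&
(M^Tv)_n&=\tfrac13y_1+\textstyle\sum_ss\theta y_s-2v_{p+1},\\
(Mu)_{p+1}&=(Mu)_n+3X-2,&
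(M^Tv)_{p+1}&=(M^Tv)_n+1-2Y,\\
(Mu)_s&=(Mu)_n-f_s,&
(M^Tv)_s&=(M^Tv)_n+g_s.
\end{aligned}
\end{equation}
Finally, define $\bar x_0=1/3$ and $\rho_s\bar x_s=\bar x_{s-1}+s\theta$ for
$s=1,\dots,p$. Induction gives $0<\bar x_s\le1/(3w_{s+1})+sp\theta$, and hence
\begin{equation}\label{eq:xbar}
\bar X:=\sum_{s=1}^p\bar x_s
\le\frac13+\frac{p\theta}3+\frac{p^2(p+1)\theta}2
\le\frac13+\frac1p<\frac23 .
\end{equation}

We first show that a small gap requires both row $n$ and column $n$.

\begin{lemma}\label{lem:default}
  Let $u$ and $v$ lie in the unit simplex. If $u_n=0$ or $v_n=0$, then
  $\gap(u,v)\ge1/3-1/p$.
\end{lemma}

\begin{proof}
If $u_n=0$, then $X=1-u_{p+1}$, and~\eqref{eq:payoffs} gives
\[
(Mu)_n\ge u_{p+1}-p\theta^2,\qquad(Mu)_{p+1}\ge1-2u_{p+1}-p\theta^2 .
\]
One of these is at least $1/3-p\theta^2$. The vector
$\bar u=(\bar x_1,\dots,\bar x_p,0,1-\bar X)^T$ lies in the simplex and satisfies
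$M\bar u\le2p^2\theta e$, by~\eqref{eq:payoffs} and~\eqref{eq:xbar}. Hence
$\min_j(M^Tv)_j\le v^TM\bar u\le2p^2\theta$, and the gap is at least
$1/3-p\theta^2-2p^2\theta\ge1/3-1/p$.

If $v_n=0$, then $Y=1-v_{p+1}$, so that $(M^Tv)_{p+1}\le-2/3+p\theta$. Since
$(Mu)_n\ge-p\theta^2$, the gap exceeds $1/3$.
\end{proof}

In the next three lemmas, $(u,v)$ is an optimal pair of the restricted problem
on some $(R,C)$, with $u_n>0$ and $v_n>0$. We use the scaled variables
$z_s=y_s/w_s$, $s=1,\dots,p+1$, for which $z_{p+1}=2p^2\theta^2$. We begin with
the consequences of complementarity.

\begin{lemma}\label{lem:opt}
  The following statements hold for $s=1,\dots,p$.
  \begin{enumerate}
  \item[(a)] $f_s\ge0$ if $s\in R$, and $f_s=0$ if $y_s>0$. Likewise, $g_s\ge0$
    if $s\in C$, and $g_s=0$ if $x_s>0$.
  \item[(b)] $X=2/3$ if $\pi>0$, and $Y=1/2$ if $\sigma>0$.
  \item[(c)] $\gap(u,v)\ge\max\{-f_s,-g_s\}$.
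  \item[(d)] $\rho_sx_s\le x_{s-1}+s\theta$ if $x_s=0$ or $y_s>0$.
  \item[(e)] $\pi\le p\theta^2$.
  \item[(f)] $z_{s+1}\ge z_s-p\theta^2$ if $s\in C$, and
    $|z_{s+1}-z_s|\le p\theta^2$ if $x_s>0$.
  \item[(g)] $y_s>0$ if $x_s,\dots,x_p$ are all positive.
  \end{enumerate}
\end{lemma}

\begin{proof}
Since $u_n>0$ and $v_n>0$, both $(Mu)_n$ and $(M^Tv)_n$ equal the value of the
restricted problem. Statements (a)--(c) therefore follow
from~\eqref{eq:payoffs}, feasibility and complementarity. Statement (d) is
trivial if $x_s=0$, and follows from $f_s=0$ and $\sigma\ge0$ if $y_s>0$.

Suppose that $\pi>p\theta^2$. Whenever $x_s>0$, the equation $g_s=0$ then gives
$y_s>0$. Thus (d) applies to every $s$, and $x_s\le\bar x_s$ by induction.
By~\eqref{eq:xbar}, $X<2/3$, which contradicts (b). This proves (e).

We have $g_s=\pi-s\theta^2+w_{s+1}(z_{s+1}-z_s)$, where $w_{s+1}\ge1$ and, by (e),
$|\pi-s\theta^2|\le p\theta^2$. Hence (f) follows from (a). Under the assumption
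of (g), repeated use of (f) gives $z_s\ge z_{p+1}-p^2\theta^2>0$.
\end{proof}

When column $p+1$ is unused, either the whole chain is present or a missing
row is badly violated.

\begin{lemma}\label{lem:primal}
  Assume that $\sigma=0$. Then either $\gap(u,v)\ge1/3-1/p$, or
  \begin{equation}\label{eq:exact}
  \pi=0\quad\text{and}\quad
  x_s=\bar x_s,\quad\rho_sy_s=y_{s+1}-s\theta^2>0,\quad s=1,\dots,p.
  \end{equation}
\end{lemma}

\begin{proof}
Letters refer to Lemma~\ref{lem:opt}. If $x_1,\dots,x_p$ are all positive, then
so are $y_1,\dots,y_p$ by (g), and $f_s=g_s=0$ for all $s$ by (a). Hence
$x_s=\bar x_s$ for all $s$, so that $X<2/3$, and $\pi=0$ by (b). This
gives~\eqref{eq:exact}.

Otherwise, since $x_0>0$, there is a largest $t\in\{0,\dots,p-1\}$ with $x_t>0$
and $x_{t+1}=0$. Then $f_{t+1}<-x_t<0$, so that (c) and (a) give
\[
\gap(u,v)\ge x_t\qquad\text{and}\qquad y_{t+1}=0 .
\]
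If $t=0$, the gap is at least $1/3$. If $t\ge1$, then $g_t=0$ gives
$\pi=t\theta^2+\rho_ty_t\ge t\theta^2$, and $X=2/3$ by (b).

Consider any $s\in\{1,\dots,p\}$ with $s\ne t$ and $x_s>0$. If $s<t$, then $g_s=0$
gives $\rho_sy_s\ge\pi-s\theta^2>0$. If $s>t$, then $x_s,\dots,x_p$ are positive
by the choice of $t$, and $y_s>0$ by (g). Thus (d) applies to every $s\ne t$.
Induction from $x_0=\bar x_0$, and again from $x_{t+1}=0$, gives
$x_s\le\bar x_s$ for all $s\ne t$. By~\eqref{eq:xbar},
\[
x_t\ge\tfrac23-\bar X\ge\tfrac13-\tfrac1p. \qedhere
\]
\end{proof}

When column $p+1$ is used, half of the weight of $v$ lies on the chain. We show
that this weight cannot be spread over several pieces of it.

\begin{lemma}\label{lem:dual}
  Assume that $\sigma>0$. Then $\gap(u,v)\ge1/3$.
\end{lemma}

\begin{proof}
Letters again refer to Lemma~\ref{lem:opt}. Call $h\in\{1,\dots,p\}$
\emph{heavy} if $z_h>3p^2\theta^2$. If $s$ is not heavy, then
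$y_s\le3p^2\theta\le3/p^2$, and the constant $y_{p+1}$ obeys the same bound. By
(b), $Y=1/2>3/p$, so there is a heavy index.

Fix a heavy index $h$. Let $q\in\{1,\dots,h\}$ be smallest such that $x_s>0$ for
$q\le s<h$. Then $q=1$ or $x_{q-1}=0$. Let $t$ be the smallest index in
$\{h,\dots,p\}$ that is not in $C$. It exists, since otherwise (f) would give
$z_{p+1}\ge z_h-p^2\theta^2>2p^2\theta^2$. Thus $q,\dots,t-1$ belong to $C$, and
$x_t=0$.

By (f), $z_s\ge z_h-p^2\theta^2>0$ for $q\le s\le t$. Hence $f_s=0$ for these $s$,
by (a). The equation $f_t=0$ gives
\begin{equation}\label{eq:top}
\sigma=t\theta+x_{t-1}\ge t\theta .
\end{equation}
Since $w_s(\rho_sx_s-x_{s-1})=w_{s+1}x_s-w_sx_{s-1}$, the equation
$\sum_{s=q}^tw_sf_s=0$ telescopes to
\begin{equation}\label{eq:telescope}
\sum_{s=q}^tw_s\Bigl(\frac\sigma\theta-s\Bigr)=\frac{w_qx_{q-1}}{\theta}.
\end{equation}
By~\eqref{eq:top}, the term with index $s$ is at least $w_s(t-s)\ge0$. There are
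two possibilities.
\begin{enumerate}
\item[(i)] If $q>1$, the right-hand side of~\eqref{eq:telescope} is zero, so
  every term vanishes. Then $q=t=\sigma/\theta$, and $\sigma/\theta$ is an
  integer.
\item[(ii)] If $q=1$, the right-hand side is $2^L/3$. Since the $w_s$ are
  integers, $\sigma/\theta$ is not an integer. Moreover, $t\le L$, since
  otherwise the term with index $L$ would be at least $2^{L-1}>2^L/3$. In this
  case, $t$ is the smallest column index outside $C$.
\end{enumerate}
Which possibility occurs is determined by $\sigma$, and in both cases $q$ and
$t$ are determined by $\sigma$ and $C$. They are therefore the same for every
heavy $h$, so all heavy indices lie in $\{q,\dots,t\}$. It follows that
\[
\sum_{s=q}^ty_s\ge\frac12-\frac3p,\qquad y_{t+1}\le\frac3{p^2}.
\]
In both cases $\rho_s=2$ for $q<s\le t$, and $g_s\ge0$ for $q\le s<t$ by (a).
Using (e), we obtain
\begin{align*}
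-g_t\ge-\sum_{s=q}^tg_s
&\ge\sum_{s=q}^t(\rho_sy_s-y_{s+1})-p^2\theta^2\\
&\ge\sum_{s=q}^ty_s-y_{t+1}-p^2\theta^2\ge\frac12-\frac4p\ge\frac13 .
\end{align*}
The result follows from (c).
\end{proof}

Lemmas~\ref{lem:default}, \ref{lem:primal} and~\ref{lem:dual} together cover all
optimal pairs of all restricted problems.

\begin{theorem}\label{thm:gap}
  Let $n\ge40$, and let $M$ be defined by~\eqref{eq:M}. Then $(P)$ and $(D)$ have
  a unique optimal pair $(u^*,v^*)$, and each of $u^*$ and $v^*$ has exactly
  $n-1$ positive components. If $(u,v)\ne(u^*,v^*)$ is an optimal pair of the
  restricted problem on any $(R,C)$, then
  \[
  \gap(u,v)\ge\frac13-\frac1{n-2}>\frac{\omega}{10}.
  \]
  In particular, this holds for every optimal pair of a restricted problem with
  $\min\{|R|,|C|\}\le n-2$, and at steps $1,\dots,n-2$ of every short sequence.
\end{theorem}

\begin{proof}
Let $(u,v)$ be an optimal pair of a restricted problem with
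$\gap(u,v)<1/3-1/p$. Lemma~\ref{lem:default} gives $u_n>0$ and $v_n>0$,
Lemma~\ref{lem:dual} gives $\sigma=0$, and Lemma~\ref{lem:primal}
gives~\eqref{eq:exact}. These conditions determine $u$ and $v$, independently of
$R$ and $C$, and show that both have support $\{1,\dots,p,n\}$. Any optimal pair
of the full problem has gap zero, so it is this pair. The strict inequality
follows from~\eqref{eq:omega} and $p\ge38$.
\end{proof}

Thus, a method that returns an optimal pair of a submatrix must include $n-1$
rows and $n-1$ columns before its gap can fall below $\omega/10$. This holds for
every initialization, every rule for adding or dropping rows and columns, and
every way of breaking ties.

The same matrix has very sparse approximate solutions. For $k\le L$, let
$v=e_n$, let $x_s=2^{-s}/3$ for $s\le k$, and put the remaining weight of $u$ on
column $n$. By~\eqref{eq:payoffs}, the gap is at most $2^{-k}/3+2p\theta$. The
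obstacle is therefore the requirement of solving a restricted problem. It
persists when the data and the solution are known only to $O(\log n)$ digits.

\begin{corollary}\label{cor:robust}
  There is an absolute constant $K$ with the following property. Let $n\ge40$,
  and let $\widetilde M$ differ from the matrix $M$ of~\eqref{eq:M} by at most
  $n^{-K}$ in each entry. Let $\min\{|R|,|C|\}\le n-2$, and let $u$ and $v$ be
  vectors in the unit simplex, supported on $C$ and $R$ respectively, with
  \[
  \max_{i\in R}\,(\widetilde Mu)_i-\min_{j\in C}\,(\widetilde M^Tv)_j\le n^{-K}.
  \]
  Then the gap of $(u,v)$ for $\widetilde M$ is at least one tenth of the range of
  the entries of $\widetilde M$.
\end{corollary}

\begin{proof}
We use Hoffman's error bound in the following form, which
is~\cite[Theorem~10.5]{Sch86} with zero objective. Suppose that $A$ has at most
$n$ columns, and that the inverse of every nonsingular submatrix of $A$ has
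entries of absolute value at most $\kappa$. If $A\xi\le b'$, and the system
$A\hat\xi\le b$ is feasible, then this system has a solution with
$\|\hat\xi-\xi\|_\infty\le n\kappa\|b-b'\|_\infty$.

Let $A$ consist of the row blocks $M_{RC}$, $e^T$, $-e^T$ and $-I$. We claim that
one may take $\kappa=n^{K_0}$ for an absolute constant $K_0\ge0$. Let $T$ be the
$n\times n$ matrix whose only nonzero entries are $T_{ss}=-\rho_s$ for
$1\le s\le p$ and $T_{s,s-1}=1$ for $2\le s\le p$. Write $A=A_0+F$, where $A_0$ has
the row blocks $T_{RC}$, $0$, $0$ and $-I$.

The bipartite graph of the nonzero entries of $A_0$ is a forest. Each minor of
$A_0$ therefore has at most one nonzero term, and it is an integer of absolute
value at most $2^L$. By~\eqref{eq:M}, $M-T$ is a sum of four matrices of rank one:
one for the terms depending only on $v$, one for those depending only on $u$,
and one for each of the last two terms. Hence $F$ has rank at most five. Its
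entries are integer multiples of $\theta^2/3$, of absolute value at most three.

A minor of $A$ is a signed sum of products of a minor of $F$ and the
complementary minor of $A_0$. Only minors of $F$ of order at most five
contribute, which leaves at most $6n^{10}$ terms. Thus each minor of $A$ is an
integer multiple of $(\theta^2/3)^5$, of absolute value at most
$6n^{10}\,5!\,3^5/\theta$. Since $1/\theta<2n^4$, the claim follows from Cramer's
rule. The same argument applies with $-M_{RC}^T$ in place of $M_{RC}$.

Let $K=K_0+5$ and $\tau=n^{-K}$, and let $\hat\gamma$ be the value of $M_{RC}$. Since
$\min_{j\in C}(M^Tv)_j\le\hat\gamma\le\max_{i\in R}(Mu)_i$, the hypotheses give
\[
M_{RC}u_C\le e(\hat\gamma+3\tau),\qquad M_{RC}^Tv_R\ge e(\hat\gamma-3\tau).
\]
By the error bound, $M_{RC}$ has an optimal pair $(\hat u,\hat v)$ within
$3n^{K_0+1}\tau$ of $(u,v)$ in each component. The entries of $M$ have absolute
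value at most three. Hence the gap of $(u,v)$ for $\widetilde M$ differs from that
of $(\hat u,\hat v)$ for $M$ by at most
$18n^{K_0+2}\tau+2\tau\le20n^{-3}<0.001$. By Theorem~\ref{thm:gap} it exceeds
$0.306$, while the range of $\widetilde M$ is less than $3.01$
by~\eqref{eq:omega}.
\end{proof}

A polynomially small tolerance is necessary, since~\eqref{eq:LY} with $k=n-2$
shows that Corollary~\ref{cor:robust} is false for every $K<1/2$. Sampling also
limits the constant in Theorem~\ref{thm:gap}.

\begin{proposition}\label{prop:half}
  For every $k\ge1$, every $m\times n$ matrix has a kernel of order at most $k$
  whose solution has gap at most $(1/2+\varepsilon_k)\omega$.
\end{proposition}

\begin{proof}
Replacing $M$ by $-M^T$ if necessary, assume that $\gamma-\Mmin\le\omega/2$. Take
an optimal kernel of the submatrix formed by all rows and the columns in the
support of $\tilde u$ from~\eqref{eq:LY}. Its order is at most $k$, and its
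solution satisfies $Mu\le e(\gamma+\omega\varepsilon_k)$. Since $M^Tv\ge e\Mmin$,
the bound follows.
\end{proof}

\section{Summary}

We have studied what the intermediate steps of a short pivoting sequence can
say about the full min-max problem. The objective value at step $k$ can always
be kept within $\omega/(2k)$ of the optimal value, and this is the exact
worst-case bound. As in~\cite{FW19}, the sequence is built backwards from an
optimal kernel, so the result does not provide a pivot rule.

The solutions, in contrast, may have gap at least $\omega/10$ until they are
exactly optimal, whichever submatrices are used. A method that guarantees a
small gap with few rows and columns must therefore return something other than
an optimal pair of a submatrix, for example an average of iterates.

Two questions remain open. Theorem~\ref{thm:gap} and
Proposition~\ref{prop:half} place the best relative gap that can be guaranteed
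by small kernels between $1/10$ and $1/2$, and we have not determined it. Nor do
we know whether a result like Theorem~\ref{thm:gap} holds for matrices with
entries in $\{0,1\}$.

\end{document}
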